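# Validity and Power of Linear Mixed Models under Arbitrary Confounding in Genome-wide Association Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear mixed models (LMMs) are trusted to remove confounding from genome-wide association studies (GWAS), and their users are advised to leave the candidate SNP out of the kinship matrix. We show that the protection depends on keeping it in. Our setting has unlinked SNPs, an arbitrary unknown covariance between individuals, and an arbitrary environmental effect.

First, we prove that the standard test, which includes the candidate, controls false positives. For Gaussian SNPs this holds at every sample size and significance level, after a degrees-of-freedom correction. Second, we derive the limiting laws with and without the candidate, also for discrete genotypes, and show that exclusion can invalidate the test. Third, when the spectrum of the true kinship has a nonzero atom, as in a stratified sample of unrelated individuals, we show that the genetic variance can be estimated consistently under arbitrary confounding. This gives a valid test that recovers the power lost by inclusion. Finally, we exhibit a population with diffuse relatedness in which no valid test can recover that power.

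## 1 Introduction

Mixed models are the usual defence against population structure in association studies (Yu et al., 2006; Kang et al., 2010). Their $p$-values are derived by assuming that the covariance of the trait is a combination of the identity and the empirical kinship matrix. An environment that follows ancestry has no reason to satisfy this assumption. Moreover, when the number of SNPs is comparable to the number of individuals, the empirical kinship is a poor estimate of the true one.

Wang, Aragam and Xing (2021) examined two tradeoffs of these models. The first is between **LMM-simple**, which keeps the candidate SNP in the kinship matrix, and **LMM-full**, which removes it. Inclusion is faster, while exclusion is recommended for its power (Listgarten et al., 2012; Yang et al., 2014). The second is between sources of confounding, and their comparison credits neither method with correcting environmental factors. We show that the two tradeoffs are tied together, by asking: *Which mixed model tests remain valid when nothing is known about the confounder, and how much power does validity cost?*

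| | Limiting null variance | **V** | **P** |
|---|---|---|---|
| LMM-simple | $1-gd/\sigma^2$ | ✓ | |
| LMM-full | $(1-gd/\sigma^2)/(1-d)$ | | ✓ |
| LMM-adjusted (§3.3) | at most $1$ | ✓ | **?** |

*Table 1: Summary of results. **V**: valid under arbitrary confounding. **P**: avoids the power loss due to inclusion. "**?**" holds when the true kinship spectrum has a nonzero atom, and cannot hold in general. Here $g$ is the true genetic variance, $\sigma^2$ is the fitted one, and $d\in(0,1)$ is the fitted degrees of freedom per SNP.*

The conclusions in Table 1 are obtained as follows.

- In §3.1, we prove finite-sample validity of LMM-simple.
- In §3.2, we find the limiting laws of both tests. LMM-full is inflated exactly when the fitted genetic variance exceeds the true one.
- In §3.3, we separate genetic variance from confounding without using families, linkage disequilibrium (LD), sparsity or principal components. This yields LMM-adjusted.
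- In §3.4, we give a population in which this separation is impossible and LMM-simple is asymptotically most powerful among all valid tests.

All proofs are in the appendix.

## 2 Background

We observe a trait $y\in\mathbb R^n$ and standardized SNPs $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$. Fixed covariates are taken to have been projected out, so REML is maximum likelihood. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

### 2.1 The mixed model

The analyst fits
$$y\sim\mathcal N(0,V),\qquad V=\sigma_u^2K+\sigma_\epsilon^2I,\qquad K=XX^T/p,$$
with variance ratio $\delta=\sigma_\epsilon^2/\sigma_u^2$. Given the fit $\hat V$, LMM-simple tests SNP $j$ with
$$z_j=\frac{x_j^T\hat V^{-1}y}{(x_j^T\hat V^{-1}x_j)^{1/2}}.\tag{1}$$
The statistic $z_j^{\rm full}$ uses the same variance components, with $K-x_jx_j^T/p$ in place of $K$.

At a maximum of the likelihood, the derivative in $\sigma_u^2$ is nonpositive. That is,
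$$y^T\hat V^{-1}K\hat V^{-1}y\le \operatorname{tr}(\hat V^{-1}K),\tag{2}$$
with equality at an interior maximum. We never assume that the fitted model is true.

### 2.2 The true kinship and the confounder

Given the ancestry and pedigree of the sample, we treat the SNPs as independent centered vectors with a common covariance $\Sigma\in\mathbb R^{n\times n}$, the *true kinship* (Astle and Balding, 2009). An additive trait is
$$y=X\beta+c,\qquad g=|\beta|^2.\tag{3}$$
We call $g$ the genetic variance. The vector $c$ collects environment, noise and untyped loci, and we condition on it. Confounding is the alignment of $c$ with $\Sigma$, and we leave it unrestricted. Both sources of confounding considered by Wang et al. (2021) are therefore covered.

Our example of discrete genotypes is the model of Balding and Nichols (1995). Individuals are partitioned into subpopulations in any way. SNP $j$ has an ancestral frequency $\pi_j$, bounded away from $0$ and $1$. Each subpopulation independently draws a Beta frequency with mean $\pi_j$ and variance $F\pi_j(1-\pi_j)$. Each individual then draws a binomial count in $\{0,1,2\}$, which is centered by $2\pi_j$ and divided by $\sqrt{2\pi_j(1-\pi_j)}$.

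## 3 Error Analysis of LMM under Arbitrary Confounding

### 3.1 Including the Candidate SNP

Our first result allows much more than (3). Let $y=f(XB,c)$, where $f$ is any measurable function, $B\in\mathbb R^{p\times k}$ is fixed, and $c$ is independent of $X$. SNP $j$ is *null* if row $j$ of $B$ is zero. The choice $k=1$ covers additive and liability-threshold traits with any number of causal SNPs. Arbitrary interactions among $k$ causal SNPs and the environment are also covered.

**Theorem 3.1.** *Let $x_1,\dots,x_p$ be independent $\mathcal N(0,\Sigma)$ vectors, for any $\Sigma\ne0$. Let $\hat V$ be a positive definite function of $(K,y)$, and set*
$$r=\frac{\operatorname{tr}(\hat V^{-1}K)}{\lambda_{\max}(\hat V^{-1}K)},\qquad m=\lfloor r\rfloor-k-1.$$
*If (2) holds and $m\ge1$, let $P_j$ be the upper tail probability of the $F_{1,m}$ distribution at $mz_j^2/r$. Otherwise let $P_j=1$. Then for every null SNP $j$ and every $\alpha\in(0,1)$,*
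$$\mathbb P(P_j\le\alpha)\le\alpha .$$

This has the following consequences.

- Bonferroni correction controls the genome-wide error rate, whatever the strength or dimension of the confounder.
- The correction to current practice is typically very small. When $\hat\sigma_u^2>0$, we have $r\ge\operatorname{tr}K(K+\hat\delta I)^{-1}$. For $r=10^4$ and $k=1$, the threshold for $z_j^2$ at level $5\times10^{-8}$ moves from $29.72$ to $29.77$.
- Thresholded or low-rank versions of $K$ may be added as further variance components, as in Tucker et al. (2015). Inequality (2) persists as long as $K$ itself has a freely fitted coefficient.
- Known LD is allowed. If $\operatorname{cov}(x_j,x_l)=\Omega_{jl}\Sigma$ with $\Omega$ invertible, the theorem holds with $K=X\Omega^{-1}X^T/p$ whenever row $j$ of $\Omega B$ is zero. To see this, apply the proof to $X\Omega^{-1/2}$ with $\Omega^{1/2}e_j$ in place of $e_j$.

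### 3.2 Excluding the Candidate SNP

We now drop Gaussianity and let $p/n\to\zeta\in(0,\infty)$. Fix a constant $L\ge1$ and a sequence $n^{-1/4}\le\varepsilon_n\to0$.

**(A1)** The SNPs are independent and centered, with covariance $\Sigma$ and $\operatorname{tr}\Sigma\le Ln$. For all vectors $v$ and symmetric matrices $M$,
$$\mathbb E(v^Tx_j)^4\le L(v^T\Sigma v)^2,\qquad \operatorname{Var}(x_j^TMx_j)\le L\varepsilon_n^4n^2\|\Sigma^{1/2}M\Sigma^{1/2}\|^2 .$$

**(A2)** The trait follows (3), with $|\beta|^2\le L$ and $|c|^2\le Ln$.

**(A3)** The genetic variance converges, to a limit also written $g$. The spectral distribution of $\Sigma$ converges to a law $H$ not concentrated at $0$. The REML fit is interior with probability tending to one, and $(\hat\sigma_u^2,\hat\delta)\to(\sigma^2,\delta)\in(0,\infty)^2$ in probability.

No bound on $\|\Sigma\|$ is imposed. The moment conditions in (A1) hold for Gaussian SNPs with $\varepsilon_n^4=1/n$. They hold for Balding–Nichols SNPs with $F\to0$ and $\varepsilon_n^4=1/n+F$.

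For $s>0$, define
$$D(\kappa)=\tfrac1p\operatorname{tr}\Sigma(\Sigma+\kappa I)^{-1},\qquad s=\kappa_s\{1-D(\kappa_s)\},\qquad d_s=D(\kappa_s).$$
The solution $\kappa_s>0$ is unique because $s/\kappa+D(\kappa)$ is decreasing. It lies in $[s,\,s+\operatorname{tr}\Sigma/p]$. The observable counterpart of $d_s$ is $\hat d_s=\frac1p\operatorname{tr}K(K+sI)^{-1}$. Under (A3), $d_\delta$ converges to some $d\in(0,1)$.

**Theorem 3.2.** *Assume (A1)–(A3) and $\sqrt p\,\beta_j\to\mu$. Then $\lambda=1-gd/\sigma^2$ lies in $(0,1]$, and*
$$z_j=\frac{\mu\sqrt d}{\sigma}+\sqrt\lambda\,N_j+o_P(1),\qquad z_j^{\rm full}=\frac{z_j}{\sqrt{1-d}}+o_P(1),$$
*where $N_j=x_j^Tv_j$ for a vector $v_j$ independent of $x_j$ with $v_j^T\Sigma v_j=1$.*

*For Gaussian SNPs, $N_j\sim\mathcal N(0,1)$. For Balding–Nichols SNPs with $F\to0$ and $\max_i|c_i|=o(\sqrt n)$, $N_j$ converges in law to $\mathcal N(0,1)$.*

Thus LMM-simple is never inflated, and it is conservative whenever $g>0$. LMM-full has null variance $\lambda/(1-d)$, which exceeds one exactly when $\sigma^2>g$. This already happens with two subpopulations.

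**Proposition 3.3.** *Take two equal Balding–Nichols subpopulations with $nF\to\theta>0$. Let $\beta=0$ and $c_i=\pm\sqrt\rho+\sqrt{1-\rho}\,\epsilon_i$, where the sign indicates the subpopulation, the $\epsilon_i$ are independent standard normals, $0<\rho<1$ and $\zeta\rho\theta\le1$. Let $d\in(0,1)$ solve*
$$\frac d{1-d}=\frac{\rho\theta}{(1+\zeta\theta d)\{1+(1-\rho)\zeta\theta d\}}.\tag{4}$$
*Run REML over a compact range of positive variance ratios with $\delta=(1-\zeta d)(1-d)/(\zeta d)$ in its interior. Then $z_j^2\to\chi_1^2$ and $(z_j^{\rm full})^2\to\chi^2_1/(1-d)$ in law.*

For $\zeta=1$, $\theta=0.9$ and $\rho=1/2$, the inflation factor is $1.33$. At nominal level $5\times10^{-8}$, the limiting false positive rate of LMM-full is then about 45 times too large. This structure lies below the threshold $F=1/\sqrt{np}$ at which principal components begin to detect it (Patterson et al., 2006).

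### 3.3 Recovering the Lost Power

By Theorem 3.2, the correct rescaling of LMM-simple depends on the true $g$, which REML need not estimate. We show in the appendix that
$$(1-d_s)\,\frac{y^T(K+sI)^{-1}y}{p}=\int\frac{G(dt)}{t+\kappa_s}+g\,D(\kappa_s)\{1-D(\kappa_s)\}+o_P(1).\tag{5}$$
Here $G$ puts mass $(u_i^Tc)^2/p$ at $t_i$, for each eigenpair $(t_i,u_i)$ of $\Sigma$.

As a function of $\kappa$, the confounder contributes only simple poles, of bounded total mass. The genetic term has a double pole, whose coefficient stays bounded away from zero at an eigenvalue of multiplicity proportional to $n$. No confounder can imitate this.

Accordingly, put $\hat\kappa_s=s/(1-\hat d_s)$. Let $\mathcal G$ be the set of $a\ge0$ for which some finite positive measure $\Gamma$ on $[0,\infty)$ satisfies
$$\int_1^2\left|(1-\hat d_s)\frac{y^T(K+sI)^{-1}y}{p}-a\,\hat d_s(1-\hat d_s)-\int\frac{\Gamma(dt)}{t+\hat\kappa_s}\right|ds\le\sqrt{\varepsilon_n}.\tag{6}$$
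The constraint is convex, so $\mathcal G$ is an interval. Let $\hat g=\inf\mathcal G$, with $\hat g=0$ if $\mathcal G$ is empty. **LMM-adjusted** uses
$$z_j^{\rm adj}=z_j\Big/\sqrt{1-\hat g\,\hat d_{\hat\delta}/\hat\sigma_u^2},$$
and falls back on $z_j$ if the radicand is undefined or not positive.

**Theorem 3.4.** *Assume (A1) and (A2). There is $C=C(L,\zeta)$ such that, for large $n$, statements (i) and (ii) hold with probability at least $1-C\sqrt{\varepsilon_n}$.*

*(i) The interval $\mathcal G$ contains $g$.*

*(ii) If at least $n/L$ eigenvalues of $\Sigma$ lie in an interval $[t_0,t_0+\omega]$ with $t_0\ge1/L$, then*
$$\sup_{a\in\mathcal G}|a-g|\le C\left(\omega+\frac{\log\log(1/\varepsilon_n)}{\log(1/\varepsilon_n)}\right).$$

*Under the assumptions of Theorem 3.2, we also have the following.*

*(iii) If $\beta_j=0$, then $|z_j^{\rm adj}|\le|N_j|+o_P(1)$.*

*(iv) If $H$ has an atom in $(0,\infty)$, then $z_j^{\rm adj}=\mu\sqrt{d/(\sigma^2\lambda)}+N_j+o_P(1)$. If moreover $\sigma^2=g$, then $z_j^{\rm adj}-z_j^{\rm full}\to0$ in probability.*

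We read this result as follows.

- The interval $\mathcal G$ is a confidence interval for the genetic variance under every kinship and environment allowed by (A1) and (A2). It does not require $t_0$ or $\omega$ to be known.
- Part (ii) applies with $\omega=0$ when $\Sigma$ is the identity plus any matrix of rank at most $n/2$. It also applies to the Balding–Nichols model with up to $n/2$ subpopulations. The structure need not be detectable.
- In such samples the tradeoff disappears asymptotically. LMM-adjusted is calibrated, and it matches LMM-full whenever LMM-full is itself calibrated.

### 3.4 When the Loss Is Unavoidable

Some condition on $\Sigma$ is necessary. Fix $\sigma^2,\delta>0$, rounding $\delta$ so that $p\delta$ is an integer. Draw $\Sigma$ from the inverse Wishart law with $p\delta+n+1$ degrees of freedom and scale $p\delta I$, and draw Gaussian SNPs given $\Sigma$. Then $\mathbb E\Sigma=I$, and every pair of individuals has a small random kinship. Consider two traits.

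- **Environmental.** Here $\beta=0$ and $y=c\sim\mathcal N(0,\sigma^2(1+\delta)\Sigma)$, independently of $X$ given $\Sigma$.
- **Polygenic**, with parameter $\tau\ge\sigma$. Here $y=S(X\tilde\beta+\epsilon)$, where $\tilde\beta_1\sim\mathcal N(0,\tau^2/p)$, the other $\tilde\beta_l$ are $\mathcal N(0,\sigma^2/p)$, and $\epsilon\sim\mathcal N(0,\sigma^2\delta I)$. The scalar $S>0$ satisfies $S^2=(\nu-2)/\chi^2_\nu$ with $\nu=p(1+\delta)+2$, so $S\to1$. These variables are independent of each other and of $(\Sigma,X)$.

Up to the scale $S$, the polygenic trait is the textbook mixed model. When $\tau>\sigma$, SNP 1 stands out from the background.

**Theorem 3.5.** *(i) For every $n$ and $p$, the environmental trait and the polygenic trait with $\tau=\sigma$ give exactly the same law of $(X,y)$.*

*(ii) Consider any tests of SNP 1 that have level $\alpha$ for Gaussian SNPs with $\beta=0$, for every $\Sigma$ and $c$. Against the polygenic trait with $\tau>\sigma$, the upper limit of their power is at most*
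$$\mathbb P\left\{\big[1+(\tau^2/\sigma^2-1)d\big]\chi_1^2\ge t_\alpha\right\},\qquad d=\frac1{1+\zeta(1+\delta)},\tag{7}$$
*where $t_\alpha$ is the upper $\alpha$ quantile of $\chi_1^2$. The test of Theorem 3.1 with $k=1$ attains (7), when REML is run over a compact range of positive variance ratios with $\delta$ in its interior.*

In this population no estimator of $g$ is consistent for both traits, so the term $\omega$ in Theorem 3.4 cannot be dropped. LMM-full exceeds (7), since it effectively replaces $t_\alpha$ by $(1-d)t_\alpha$. No valid test can obtain any part of that gain.

## 4 Discussion

### 4.1 LMM and Genomic Control

The closest antecedent of §3.1 and §3.2 is Yang et al. (2014). They derived approximate mean statistics under a polygenic model, including a mean of one when the candidate is included. Inequality (2) expresses the same phenomenon: REML performs a form of genomic control (Devlin and Roeder, 1999). Our results give the null distribution and its tails under arbitrary confounding.

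Treating genotypes as random to gain robustness is the idea behind retrospective tests (Thornton and McPeek, 2010; Jakobsdottir and McPeek, 2013; Song et al., 2015). Their justification uses a known or accurately estimated population structure, which we do not require.

### 4.2 Other Deconfounding Methods

Spectral deconfounding (Ćevid et al., 2020; Guo et al., 2022) has guarantees for sparse effects and sufficiently dense confounding by latent factors. Li and Sur (2023) use rotational invariance for inference with dependent rows and independent noise. Janzing and Schölkopf (2018) and Rendsburg et al. (2022) estimate confounding strength from spectra, assuming isotropic random causal and confounding coefficients. In Theorem 3.4, both $\beta$ and $c$ are arbitrary.

### 4.3 Heritability

Jiang et al. (2016) analyze REML under a misspecified genetic architecture without confounding. Gal et al. (2026) compute the bias of moment estimators when variance components are omitted. Family designs protect against confounding through segregation within families (Visscher et al., 2006; Young et al., 2018). LD score regression uses variation in LD (Bulik-Sullivan et al., 2015), and can remain biased under stratification (Azriel et al., 2025).

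Theorem 3.4 uses a different source of information. The double pole in (5) can be read as the negative dependence among causal SNPs that appears once the trait is given, as in the effect described by Bulmer (1971).

### 4.4 Limitations

Our asymptotic results assume unlinked SNPs with a common covariance. This excludes loci under selection and spatially concentrated rare variants (Mathieson and McVean, 2012). The finite-sample guarantee is for Gaussian SNPs, while the guarantee for discrete genotypes is at a fixed level. The rate in Theorem 3.4 is logarithmic, and we have not shown it to be optimal. We have not evaluated LMM-adjusted on data.

## 5 Conclusion

Including the candidate SNP makes the mixed model valid under arbitrary confounding, and excluding it forfeits this guarantee. The power lost by inclusion can be recovered when the true kinship spectrum has a nonzero atom. Under diffuse relatedness, that loss can be exactly the price of validity.

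---

# Appendix

## S1 Proof of Theorem 3.1

The space $\mathcal W=\{u:B^Tu=0\}$ has codimension at most $k$ and contains the coordinate vector $e_j$. Let $O$ be an independent Haar orthogonal map of $\mathcal W$, extended by the identity on $\mathcal W^\perp$. Then $XO$ has the law of $X$ and $XOB=XB$. Hence $(XO,y)$ has the law of $(X,y)$.

The rotation preserves $K$, $\hat V$, $r$, $m$ and condition (2). It therefore suffices to bound the rejection probability over $O$, for fixed data satisfying (2) and $m\ge1$.

Put $A=X^T\hat V^{-1}X$ and $v=X^T\hat V^{-1}y$. Divide $A$ by its norm and $v$ by the square root of that norm. Then $\|A\|=1$, and (2) gives $|v|^2\le\operatorname{tr}A=r$.

After rotation, $z_j^2=(u^Tv)^2/u^TAu$, where $u=Oe_j$ is uniform on the unit sphere of $\mathcal W$. By homogeneity we may take $u$ standard normal on $\mathcal W$. The test rejects when
$$u^T(vv^T-tA)u\ge0,$$
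where $t$ satisfies $\mathbb P(r\chi_1^2\ge t\chi_m^2)=\alpha$ for independent chi-squares.

Let $1\ge a_1\ge a_2\ge\dots\ge0$ be the eigenvalues of $A$ compressed to $\mathcal W$. Then $\sum_{i\ge2}a_i\ge r-k-1\ge m$. The largest eigenvalue of the compression of $vv^T-tA$ is at most $r$. By rank-one interlacing, its other eigenvalues, suitably ordered, are at most $-ta_2,-ta_3,\dots$. So the rejection probability is at most
$$\mathbb E\,Q\Big(\frac tr\sum_{i\ge2}a_iW_i^2\Big),\qquad Q(x)=\mathbb P(\chi_1^2\ge x),$$
with independent standard normal $W_i$.

The function $Q$ is decreasing and convex. Lowering the $a_i$ until $\sum_{i\ge2}a_i=m$ can only increase the bound. A point of the unit cube with integer coordinate sum $m$ is a convex combination of $0$–$1$ vectors with $m$ ones. By convexity, the bound is at most $\mathbb E\,Q(t\chi_m^2/r)=\alpha$. ∎

## S2 Proof of Theorem 3.2

The proof rests on two lemmas, which use only (A1) and (A2). The first follows the small-ball method of Koltchinskii and Mendelson (2015). The second adapts the leave-one-out derivation of deterministic equivalents (Bai and Zhou, 2008; Rubio and Mestre, 2011).

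Let $s$ range over a compact subset of $(0,\infty)$, and let $n$ be large. Constants $C$ depend only on this set, $L$ and $\zeta$. Write $|v|_\Sigma^2=v^T\Sigma v$, and write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

Put $R=(K+sI)^{-1}$, $w=Ry$ and $M=\|\Sigma^{1/2}R\Sigma^{1/2}\|$. A subscript $k$ on $R$, $y$, $w$ or $M$ means that $x_k$ is replaced by zero in both $K$ and $y$. A subscript $kl$ removes two SNPs.

**Lemma S2.1.** *Each moment of $M$ is bounded, $y^TRy\le Cp$, and $|w|_\Sigma^2\le CpM$. The same holds with one or two SNPs removed.*

*Proof.* Let $\phi(u)=\min(u^2,1)$. If $|v|_\Sigma=1$, the Paley–Zygmund inequality gives $\mathbb E\phi(v^Tx_k)\ge1/(8L)$. Let $T=\{v:|v|_\Sigma=1,\ |v|\le\varrho\}$. Symmetrization and contraction give
$$\mathbb E\sup_{v\in T}\Big|\frac1p\sum_k\{\phi(v^Tx_k)-\mathbb E\phi(v^Tx_k)\}\Big|\le8\varrho\sqrt{\operatorname{tr}\Sigma/p}.$$
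This is at most $1/(64L)$ for a small constant $\varrho$. By the bounded differences inequality, with probability at least $1-e^{-p/C}$ we have $v^TKv\ge1/(16L)$ throughout $T$. If $|v|_\Sigma=1$ and $v\notin T$, then $s|v|^2\ge s\varrho^2$.

On this event $K+sI\succeq\Sigma/C$, so $M\le C$. Since always $M\le\operatorname{tr}\Sigma/s$, each moment of $M$ is bounded.

Next, $X^TRX\preceq pI$ gives $y^TRy\le2p|\beta|^2+2|c|^2/s$. Finally, $|w|_\Sigma^2\le M\,y^TRy$. Removing two SNPs affects none of these steps. ∎

Write $U\approx U'$ when $\mathbb E|U-U'|\le C\varepsilon_n$.

**Lemma S2.2.** *Let $h_k=x_k^TRx_k/p$. For every $k$ and every deterministic $u$ with $|u|^2\le Ln$:*

*(a) $h_k\approx d_s$ and $\hat d_s\approx d_s$;*

*(b) $w^TKw/p\approx(1-d_s)^2|w|_\Sigma^2/p+gd_s^2$;*

*(c) $u^Tw/p\approx u^T\{(1-d_s)\Sigma+sI\}^{-1}c/p$;*

*(d) $y^TRy/p\approx c^T(\Sigma+\kappa_sI)^{-1}c/\{p(1-d_s)\}+gd_s$.*

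*Proof. Step 1: removing one SNP.* Put
$$q_k=x_k^TR_kx_k/p,\qquad \xi_k=x_k^Tw_k,\qquad \psi_k=\beta_k-\xi_k/p.$$
The Sherman–Morrison formula gives
$$h_k=\frac{q_k}{1+q_k},\qquad \beta_k-\frac{x_k^Tw}p=(1-h_k)\psi_k,\qquad w-w_k=(1-h_k)\psi_kR_kx_k.\tag{S1}$$
In particular, $|w-w_k|_\Sigma^2\le pM_k\psi_k^2$.

Let $b_k=|\beta_k|+p^{-1/2}$, so that $\sum b_k^2\le C$ and $\sum b_k\le C\sqrt p$. The pair $(w_k,M_k)$ is independent of $x_k$. Hence (A1) and Lemma S2.1 give
$$\|\xi_k\|_4\le C\sqrt p,\qquad\|\psi_k\|_4\le Cb_k,\qquad\big\||w-w_k|_\Sigma\big\|_4\le C\sqrt p\,b_k.\tag{S2}$$
The last bound also holds for $w_l-w_{kl}$.

*Step 2: the leverages.* Let $\bar q=\mathbb E\operatorname{tr}(\Sigma R)/p\le\operatorname{tr}\Sigma/(ps)$. Put $\bar d=\bar q/(1+\bar q)$ and $\eta_k=h_k-\bar d$. By (A1),
$$\mathbb E\{q_k-\operatorname{tr}(\Sigma R_k)/p\}^2\le C\varepsilon_n^4.$$
Also $0\le\operatorname{tr}\Sigma(R_k-R)\le M_k$, so the Efron–Stein inequality gives $\operatorname{Var}\{\operatorname{tr}(\Sigma R)/p\}\le C/p$. Thus $\mathbb E(q_k-\bar q)^2\le C\varepsilon_n^4$. Since $|\eta_k|\le\min(1,|q_k-\bar q|)$,
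$$\|\eta_k\|_4\le C\varepsilon_n,\qquad\mathbb E\sum_k\psi_k^2\eta_k^2\le C\varepsilon_n^2.\tag{S3}$$
As $\hat d_s$ is the average of the $h_k$, (a) holds with $\bar d$ in place of $d_s$.

*Step 3: three averages.* Fix a deterministic $a$ with $|a|_\Sigma^2\le Cp$. Let $(U_k)$ be any one of the families
$$\xi_k/\sqrt p,\qquad(a^Tx_k\,\xi_k-a^T\Sigma w_k)/p,\qquad(\xi_k^2-|w_k|_\Sigma^2)/p.$$
Each $U_k$ has mean zero given the other SNPs, and $\|U_k\|_2\le C$.

For $l\ne k$, replacing $w_k$ by $w_{kl}$ changes $U_k$ by at most $Cb_l$ in $L^2$, by (A1) and (S2). The modified variable does not involve $x_l$, so it is orthogonal to $U_l$. Hence $|\mathbb EU_kU_l|\le Cb_l$. For deterministic weights with $\sum\gamma_k^2\le C$, it follows that
$$\mathbb E\Big(p^{-1/2}\sum_k\gamma_kU_k\Big)^2\le\frac Cp\Big(1+\sum_k|\gamma_k|\sum_l|\gamma_l|b_l\Big)\le\frac C{\sqrt p}\le C\varepsilon_n^2 .$$
Take $\gamma_k=\beta_k$ for the first family and $\gamma_k=p^{-1/2}$ for the others. Using (S2) to replace $w_k$ by $w$ in the centering terms, we get
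$$\frac1p\sum_k\beta_k\xi_k\approx0,\qquad\frac1{p^2}\sum_ka^Tx_k\,\xi_k\approx\frac{a^T\Sigma w}p,\qquad\frac1{p^2}\sum_k\xi_k^2\approx\frac{|w|_\Sigma^2}p.\tag{S4}$$

*Step 4: the equivalents.* By (S1),
$$x_k^Tw/p=\bar d\beta_k+(1-\bar d)\xi_k/p+\psi_k\eta_k.$$
Square this and sum over $k$. By (S3), (S4) and Cauchy–Schwarz, (b) holds with $\bar d$. Multiplying instead by $\beta_k$ and summing gives $\beta^TX^Tw/p\approx g\bar d$.

For (c), take $a=\{(1-\bar d)\Sigma+sI\}^{-1}u$, which satisfies $|a|_\Sigma^2\le Cp$. By (S1),
$$sw=c+\sum_kx_k\psi_k(1-\bar d-\eta_k).$$
Multiply by $a^T/p$. The sum $\sum_k\beta_ka^Tx_k/p$ is centered with variance at most $C/p$. The terms containing $\eta_k$ are $\approx0$ by (S3) and Cauchy–Schwarz. Therefore (S4) gives
$$s\,a^Tw/p\approx a^Tc/p-(1-\bar d)\,a^T\Sigma w/p,$$
which is (c) with $\bar d$.

*Step 5: identifying $\bar d$.* Apply the last conclusion with $\beta=0$ and $c=u=\sqrt n\,e_i$, and average over $i$. Since $\hat d_s=(n-s\operatorname{tr}R)/p$, we obtain $\hat d_s\approx D(\bar\kappa)$, where $\bar\kappa=s/(1-\bar d)$. Thus
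$$|s/\bar\kappa+D(\bar\kappa)-1|\le C\varepsilon_n.$$
Both $\bar\kappa$ and $\kappa_s$ lie in $[s,s+\operatorname{tr}\Sigma/p]$. On that interval the derivative of $s/\kappa+D(\kappa)$ is at most $-1/C$. So $|\bar d-d_s|\le C\varepsilon_n$, which proves (a)–(c). Part (d) follows from $y^TRy=\beta^TX^Tw+c^Tw$. ∎

Part (d) is equation (5). We now prove the theorem.

**The null variance.** Equality in (2) says that $w^TKw/p=\hat\sigma_u^2\hat d_s$ at $s=\hat\delta$. Replacing $\hat\delta$ by $\delta$ multiplies all eigenvalues of $R$ by $1+o_P(1)$, uniformly. So at $s=\delta$ we have $w^TKw/p\to\sigma^2d$. Since $b_j=O(p^{-1/2})$, (S2) and Lemma S2.2(b) give
$$(1-d)^2|w_j|_\Sigma^2/p\to\sigma^2d-gd^2=\sigma^2d\lambda\tag{S5}$$
in probability.

**Positivity of $\lambda$.** The function $s\mapsto s\,y^TRy/p$ is concave, with derivative $w^TKw/p$. By Lemma S2.2(d), it equals
$$\kappa_sc^T(\Sigma+\kappa_sI)^{-1}c/p+g\,s\,d_s+o_P(1).$$
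The first term is nondecreasing in $s$. Bound the derivative at $\delta$ from below by a forward difference, let $n\to\infty$, and then let the step tend to zero. This gives $\sigma^2d\ge g\,(sd_s)'|_{s=\delta}$, with $d_s$ and $\kappa_s$ now computed from $H$.

Put $d^{(2)}=\zeta^{-1}\int t^2(t+\kappa_\delta)^{-2}H(dt)\in(0,1)$. We have $ds/d\kappa=1-d^{(2)}$ and $\kappa D'=d^{(2)}-d$ at $\kappa_\delta$. Hence
$$(sd_s)'|_{s=\delta}=d^2+\frac{d^{(2)}(1-d)^2}{1-d^{(2)}}>d^2.$$
So $\lambda>0$ if $g>0$. If $g=0$, then $\lambda=1$.

**The statistics.** By (S1), at $s=\hat\delta$,
$$z_j=\frac{ph_j\beta_j+(1-h_j)\xi_j}{\hat\sigma_u\sqrt{ph_j}},\qquad z_j^{\rm full}=\frac{z_j}{\sqrt{1-h_j}},$$
and $h_j\to d$ in probability. The derivative of $\xi_j$ in $s$ is $-x_j^TR_j^2y_j$. Its second moment is at most $\mathbb E(M_j\,y_j^TR_j^3y_j)\le Cp$. Cauchy–Schwarz in $s$ then gives $\xi_j(\hat\delta)-\xi_j(\delta)=o_P(\sqrt p)$.

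Take $v_j=w_j/|w_j|_\Sigma$ at $s=\delta$, using any fixed normalized vector if the denominator vanishes. The expansion follows from (S5). For Gaussian SNPs, $N_j$ is exactly standard normal.

**Balding–Nichols SNPs: moments.** Write a SNP as $x=Pf+u$. The columns of $P$ are the subpopulation indicators times $\sqrt{2F}$, and $f$ contains the standardized Beta frequencies. The coordinates of $f$ are independent, have bounded moments of each order, and converge to a standard normal as $F\to0$.

Given $f$, the $u_i$ are independent, centered and bounded. Their conditional variances have mean $1-F$ and standard deviation $O(\sqrt F)$. Thus $\Sigma=PP^T+(1-F)I$, and the Marcinkiewicz–Zygmund inequality gives $\|v^Tx\|_8\le C|v|_\Sigma$.

Suppose $\|\Sigma^{1/2}A\Sigma^{1/2}\|\le1$. Then $A$, $AP$ and $P^TAP$ have bounded norms. The forms $f^TP^TAPf$ and $f^TP^TAu$ have variance $O(n)$. Given $f$, the form $u^TAu$ has variance $O(n)$, and its conditional mean has variance $O(n^2F)$. This verifies (A1).

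**Balding–Nichols SNPs: normality.** By (S1) and the eighth-moment bound, $\|e_i^T(w-w_k)\|_4\le Cb_k$. Burkholder's inequality for the martingale that reveals one SNP at a time gives $\|e_i^T(w-\mathbb Ew)\|_4\le C$. So the largest coordinate of $w-\mathbb Ew$ is $O_P(n^{1/4})$.

Lemma S2.2(c), applied to $\sqrt n\,e_i$, shows that $\mathbb Ew$ is coordinatewise within $C\varepsilon_n\sqrt n$ of $\{(1-d_\delta)\Sigma+\delta I\}^{-1}c$. By the block form of $\Sigma$, the entries of this vector are at most $2\max_i|c_i|/\delta$ in absolute value. Also $|w-w_j|=O_P(1)$. With (S5) and $\lambda>0$, it follows that the largest coordinate of $v_j$ tends to zero in probability.

Condition on $v_j$. Given $f$, the sum $v_j^Tu$ has independent, uniformly small terms and variance $|v_j|^2+o_P(1)$. Its conditional characteristic function is therefore $\exp(-t^2|v_j|^2/2)+o_P(1)$.

Each coordinate of $f$ can be coupled to a standard normal at $L^2$ distance $o(1)$, independently across coordinates. So $v_j^TPf$ is within $o(1)$ in $L^2$ of a $\mathcal N(0,|P^Tv_j|^2)$ variable. Since $|P^Tv_j|^2+|v_j|^2\to1$, the characteristic function of $N_j$ tends to $e^{-t^2/2}$. ∎

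## S3 Proof of Proposition 3.3

Condition on the noise. The eigenvalues of $\Sigma$ tend to $1+\theta$ on the two subpopulation indicators and to $1$ elsewhere. Hence
$$\frac{c^T(\Sigma+\kappa I)^{-1}c}n\to\frac\rho{1+\theta+\kappa}+\frac{1-\rho}{1+\kappa}.$$
In the limit, put $v=\zeta d_s=1/(1+\kappa_s)$, so that $s=(1-v)(1-v/\zeta)/v$. Lemma S2.2 gives
$$\frac{y^TRy}n\to\frac v{1-v/\zeta}\cdot\frac{1+(1-\rho)\theta v}{1+\theta v},\qquad\frac{\operatorname{tr}R}n\to\frac{1-v}s.$$
By monotonicity, both limits are uniform on compact sets of $s$.

REML minimizes $\log(y^TRy/n)+n^{-1}\log\det(K+sI)$, and the second term has derivative $\operatorname{tr}R/n$. Up to an additive constant, the objective therefore converges uniformly. The derivative of its limit with respect to $v$ simplifies to
$$\frac{v/\zeta}{1-v/\zeta}-\frac{\rho\theta}{(1+\theta v)\{1+(1-\rho)\theta v\}}.$$
This is strictly increasing, and it vanishes at $v=\zeta d$ with $d$ as in (4). Since $d<\rho\theta\le1/\zeta$, this point corresponds to the stated $\delta>0$.

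Thus $\hat\delta\to\delta$, and $\hat\sigma_u^2$, which equals $y^TRy/n$ at $s=\hat\delta$, has a positive limit. So (A3) holds, and Theorem 3.2 applies with $g=0$. ∎

## S4 Proof of Theorem 3.4

Write $S_\Gamma(\kappa)=\int(t+\kappa)^{-1}\Gamma(dt)$.

**Part (i).** Jensen's inequality gives $s\le\hat\kappa_s\le s+\operatorname{tr}K/p$. By (A1), $\mathbb E|x_k|^4\le L(\operatorname{tr}\Sigma)^2$, so $\operatorname{tr}K/p\le C$ with probability at least $1-C/p$. On that event, $\hat\kappa_s\in[1,C]$ and $|\hat\kappa_s-\kappa_s|\le C|\hat d_s-d_s|$ for $s\in[1,2]$.

Both $y^TRy/p$ and the mass of $G$ are bounded. So for $(a,\Gamma)=(g,G)$, the integrand in (6) is at most $C$ times the sum of the errors in Lemma S2.2(a) and (d). The integrals of these errors over $[1,2]$ have expectation at most $C\varepsilon_n$. By Markov's inequality, with probability at least $1-C\sqrt{\varepsilon_n}$ they are a small enough multiple of $\sqrt{\varepsilon_n}$ for (6) to hold. We work on this event from now on.

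**Part (ii).** The trace bound gives $t_0\le L^2$. Together with the eigenvalue condition, it also gives $d_s(1-d_s)\ge1/C$ on $[1,2]$.

Let $(a,\Gamma)$ satisfy (6). Both subtracted terms there are nonnegative, so
$$a+\int\frac{\Gamma(dt)}{1+t}\le C.\tag{S6}$$
In particular we may assume $\omega\le1$.

By (S6), we can replace $\hat d_s,\hat\kappa_s$ by $d_s,\kappa_s$ in (6), at a cost of $C\sqrt{\varepsilon_n}$. Subtract the resulting relations for $(a,\Gamma)$ and $(g,G)$. Then change variables from $s$ to $\kappa$, using
$$\frac{ds}{d\kappa}=1-\frac1p\operatorname{tr}\Sigma^2(\Sigma+\kappa I)^{-2}\in[1-d_s,1].$$
On the interval $J=[\kappa_1,\kappa_2]\subset[1,C]$, which has length at least one, we obtain
$$\int_J|E(\kappa)|\,d\kappa\le C\sqrt{\varepsilon_n},\qquad E=(g-a)D(1-D)+S_G-S_\Gamma.\tag{S7}$$

We now carry this bound from $J$ to a neighbourhood of $-t_0$. Each function $S\in\{D,S_G,S_\Gamma\}$ has the form $\int(t+\kappa)^{-1}\mu(dt)$, with $\mu\ge0$ and $\int(1+t)^{-1}\mu(dt)\le C$. On the upper half-plane $\operatorname{Im}S\le0$, so $|1+iS|\ge\max(1,|S|)$. Therefore
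$$\Phi=\frac{E}{(1+iD)^2(1+iS_G)(1+iS_\Gamma)}$$
is analytic there and bounded by a constant $C_0$. It extends continuously to $J$, where $|\Phi|\le|E|$.

For a bounded analytic function on the upper half-plane, $\log|\Phi(z)|$ is at most the Poisson integral of its boundary values (Garnett, 2007, Chapter II). Take $z=-t_0+i\eta$ with $0<\eta\le1$. Its Poisson kernel $\mathcal P_z$ lies between $\eta/C$ and $C\eta$ on $J$. Jensen's inequality and (S7) give
$$\log\frac{|\Phi(z)|}{C_0}\le\int_J\log\frac{|\Phi|}{C_0}\,\mathcal P_z\le\Big(\int_J\mathcal P_z\Big)\log(C\sqrt{\varepsilon_n})\le\frac\eta{C_1}\log\varepsilon_n$$
for a constant $C_1$ and large $n$. Each of $D,S_G,S_\Gamma$ has modulus at most $C/\eta$ at $z$. Hence $|E(z)|\le C\eta^{-4}\varepsilon_n^{\eta/C_1}$.

If $\eta\ge\omega$, the eigenvalues in $[t_0,t_0+\omega]$ give
$$|\operatorname{Im}D(z)|=\frac1p\sum_i\frac{t_i\eta}{(t_i-t_0)^2+\eta^2}\ge\frac1{C\eta}.$$
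So $|D(z)\{1-D(z)\}|\ge1/(C\eta^2)$. The definition of $E$ now yields
$$|g-a|\le C\eta+C\eta^{-2}\varepsilon_n^{\eta/C_1}.$$
Put $\ell=\log(1/\varepsilon_n)$ and choose $\eta=\max\{\omega,\,3C_1(\log\ell)/\ell\}$. The second term is then at most $C/\ell$, which proves (ii).

**Parts (iii) and (iv).** By (i), the radicand in $z_j^{\rm adj}$ is at least $\lambda-o_P(1)$. Since $\lambda>0$, part (iii) follows from Theorem 3.2.

If $H$ has a positive atom, then after enlarging $L$ the condition in (ii) holds for every fixed $\omega>0$ and all large $n$. So $\hat g\to g$ in probability, and the radicand tends to $\lambda$. If $\sigma^2=g$, then $\lambda=1-d$. Theorem 3.2 gives (iv). ∎

## S5 Proof of Theorem 3.5

**Part (i).** For the environmental trait, integrate out $\Sigma$ by the usual inverse Wishart conjugacy. The joint density of $(X,y)$ is proportional to
$$\det\Big(p\delta I+XX^T+\frac{yy^T}{\sigma^2(1+\delta)}\Big)^{-(\nu+n)/2}.$$
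Put $V=\sigma^2(K+\delta I)$. By the matrix determinant lemma, the density of $y$ given $X$ is proportional to
$$\{1+y^TV^{-1}y/(\nu-2)\}^{-(\nu+n)/2}.$$
This is the density of $S$ times an independent $\mathcal N(0,V)$ vector, which is the polygenic trait with $\tau=\sigma$. The law of $X$ is the same for both traits.

**Part (ii): the upper bound.** Let $\mathbb P_\tau$ be the polygenic law of $(X,y,S)$. Averaging the level condition over $\Sigma$ and $c$ and using (i), every test under consideration has level $\alpha$ under $\mathbb P_\sigma$.

Given $(X,S)$, the vector $y/S$ is centered normal with covariance $V+(\tau^2-\sigma^2)x_1x_1^T/p$. Put
$$z=\frac{x_1^TV^{-1}y}{S\,(x_1^TV^{-1}x_1)^{1/2}},\qquad h_1=\frac{x_1^T(K+\delta I)^{-1}x_1}p.$$
Under $\mathbb P_\sigma$, $z$ is standard normal and independent of $(X,S)$. The ratio $d\mathbb P_\tau/d\mathbb P_\sigma$ equals the likelihood ratio of $\mathcal N(0,1+(\tau^2/\sigma^2-1)h_1)$ to $\mathcal N(0,1)$, evaluated at $z$.

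The integration in (i) also shows that, given the other SNPs, $x_1$ has density proportional to $(1+q_1)^{-(\nu-1+n)/2}$. Here $q_1$ is as in (S1), with $s=\delta$. So $q_1$ is distributed as a ratio $\chi_n^2/\chi^2_{\nu-1}$ of independent variables, and $h_1=q_1/(1+q_1)\to d$.

By Scheffé's lemma, replacing $h_1$ by $d$ changes the likelihood ratio by $o(1)$ in $L^1(\mathbb P_\sigma)$. The resulting ratio is increasing in $z^2$, so the Neyman–Pearson lemma gives (7). The same approximation shows that $\mathbb P_\tau$ is contiguous to $\mathbb P_\sigma$.

**Part (ii): attainment.** Let $\lambda_i$ be the eigenvalues of $K$, and put $r_i(s)=(\lambda_i+\delta)/(\lambda_i+s)$. Under $\mathbb P_\sigma$, the REML objective is, up to a constant,
$$\log\Big(\frac1n\sum_ir_i(s)W_i^2\Big)-\frac1n\sum_i\log r_i(s),$$
where the $W_i$ are independent standard normals, independent of $X$. On the compact range, the $r_i$ are bounded above and below and have bounded derivatives. So replacing each $W_i^2$ by $1$ changes the objective by $o_P(1)$, uniformly.

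Up to scale, $K$ has the eigenvalues of a multivariate $F$ matrix. Its spectral distribution therefore converges to a nondegenerate law (Wachter, 1980; Bai and Silverstein, 2010, Chapter 4). By Jensen's inequality, the limiting objective is zero at $s=\delta$ and positive elsewhere.

Hence $(\hat\sigma_u^2,\hat\delta)\to(\sigma^2,\delta)$, and (2) holds with probability tending to one. Moreover $r\ge p\hat d_{\hat\delta}\to\infty$, so the threshold of Theorem 3.1 tends to $t_\alpha$.

Given $(X,S)$, the derivative in $s$ of $x_1^T(K+sI)^{-1}y/\sqrt p$ has second moment at most $CS^2h_1\le CS^2$. As in S2, this gives $z_1-z\to0$ in probability. By contiguity, all these limits also hold under $\mathbb P_\tau$. There $z$ converges in law to $\mathcal N(0,1+(\tau^2/\sigma^2-1)d)$, so the power tends to (7). ∎
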